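# Exact Representation of Gibbs Fields with Probabilistic Cellular Automata.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for every translation invariant potential of finite range on $\mathbb Z^d$ with a finite state space, there is a probabilistic cellular automaton for which all the Gibbs fields of the potential are stationary. The automaton has the same state space and no memory. It updates all sites simultaneously and independently, with one strictly positive rule whose range is finite and does not depend on the temperature. Its translation invariant stationary measures are exactly the translation invariant Gibbs fields. This applies to the square-lattice Ising model, for which no reversible automaton exists.

**Keywords.** Probabilistic cellular automata, Gibbs fields, synchronous sampling, Ising model.

**AMS Classification.** Primary: 60K35, 60G60. Secondary: 82C20, 37B15.

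## 1 Introduction.

Let $F$ be a finite set, $S=\mathbb Z^d$ and $\Omega=F^S$. A Gibbs field on $\Omega$ is stationary for the heat-bath dynamics, which updates one site at a time. A *probabilistic cellular automaton* (PCA) updates all the sites at once. It is a Markov chain on $\Omega$ with kernel

$$P(x,\cdot)=\bigotimes_{s\in S}p_s(x),\tag{1}$$

where $p_s(x)$ is a probability distribution on $F$. We always require the rule $p_s$ to be translation invariant, of finite range and strictly positive. Positivity excludes the identity, and any rule that avoids conflicts between neighbours by freezing some of them.

Is a given Gibbs field stationary for some PCA? This is the basic question of synchronous sampling; it is formulated, for instance, in the introduction of [Dai Pra et al. 2012]. For reversible automata the answer is negative, already for the square-lattice Ising model ([Dawson 1975], [Kozlov and Vasilyev 1980]). This is sometimes expressed by saying that a PCA cannot produce the Ising model (see the discussion of detailed balance in [Maes 2016]).

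Several ways around this obstruction have been studied. In [Younes 1996], which is our starting point, (1) is replaced by a synchronous chain of higher order. Every Gibbs field on $n$ sites is then represented exactly, with a memory of $n-1$ configurations, and on $\mathbb Z^d$ the fields obtained from such chains are dense. The automata of [Dai Pra et al. 2012] and [Lancia and Scoppola 2013] have no memory but sample approximately. The usual exact parallel samplers leave the class (1): they sweep sublattices in turn, or let neighbours exchange random variables during an update ([Feng et al. 2017]). On the line, [Casse and Marckert 2015] characterize the rules with a two-site neighbourhood that preserve a Markov measure. The difficulty in general is that stationarity imposes infinitely many polynomial identities on finitely many parameters. For $d\ge2$ it is even undecidable whether a given PCA preserves the uniform measure ([Marcovici and Taati 2026]).

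We show that the answer is positive for every translation invariant potential of finite range, in every dimension and at every temperature. The obstruction therefore comes from reversibility alone.

Section 2 contains the statements and an outline of the proof. The automaton is built in Section 3, and Section 4 deals with its convergence.

## 2 Gibbs fields as stationary measures.

### 2.1 Definitions.

Let $q=|F|\ge2$, and fix a state $0\in F$. Distances are Euclidean, $B(s,t)$ is the closed lattice ball, and $<$ is the lexicographic order on $S$. For $y\in F^A$, we write $yx$ for the configuration equal to $y$ on $A$ and to $x$ elsewhere.

Let $\Phi=(\Phi_C)$ be a real-valued, translation invariant potential of range $r\ge1$, so that $\Phi_C=0$ if $\operatorname{diam}C>r$. Put

$$w_s(x)=\exp\Big(-\sum_{C:\ \min C=s}\Phi_C(x)\Big).$$

For finite $A$, let $\pi_A(y\,|\,x)$ be the distribution on $F^A$ proportional to $\prod_{s\in W}w_s(yx)$, where $W$ is any finite set containing the sites within distance $r$ of $A$. A *Gibbs field* for $\Phi$ is a probability $\pi$ on $\Omega$ with these conditional distributions. At least one exists ([Georgii 1988]). A PCA has range $R_0$ if $p_s(x)$ depends only on the restriction of $x$ to $B(s,R_0)$.

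### 2.2 Results.

**Theorem 1** *There is a number $R_0=R_0(d,q,r)$ such that, for every translation invariant potential $\Phi$ of range $r$, there exists a translation invariant, strictly positive PCA $P$ on $F^{\mathbb Z^d}$, of range $R_0$, with $\pi P=\pi$ for every Gibbs field $\pi$ of $\Phi$.*

No mixing assumption is made, and $\pi$ need not be translation invariant. The classical entropy method then shows that $P$ is a sampler.

**Theorem 2** *Let $P$ be as in Theorem 1, and let $\nu$ be a translation invariant probability on $\Omega$. Every weak limit point of $(\nu P^n)$ is a Gibbs field for $\Phi$.*

**Corollary 1** *The translation invariant stationary measures of $P$ are exactly the translation invariant Gibbs fields of $\Phi$. If the Gibbs field is unique, the automaton started from a constant configuration converges to it in distribution.*

Thus one finite neighbourhood in $\mathbb Z^2$ carries, for each temperature, a two-state PCA whose stationary phases are those of the Ising model. This includes the critical point and the coexistence region.

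**Remark:** These are existence results. The range we obtain is very large and some transition probabilities are very small, so we make no claim of practical efficiency. Nor do we claim exact stationarity on finite tori.

### 2.3 Outline and notation.

We start from a slow automaton $G$ which preserves $\pi$ to a high order in a small parameter $\varepsilon$. Its error is written exactly as a sum over sparse sets $\Gamma$ of sites. Cancelling this error requires correlated updates near each point of $\Gamma$, and in a PCA the only source of correlation is the current configuration.

We therefore single out *stations*, which are places recognized from the configuration, where some of the states serve as shared random variables. Two facts make this work. Any configuration, even a constant one, acquires a station at a prescribed place after a bounded number of changes (Lemma 3). And the errors, restricted to a large cube, are spanned by exponentially fewer product vectors than the cube has configurations (Lemma 5), which leaves room for the shared variables.

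For finite $A$, let $E_A=\mathbb R^{F^A}=\bigotimes_{s\in A}\mathbb R^F$, with basis $(\delta_z)$. The *mass* of a vector is the sum of its entries, and a vector of mass zero is *neutral*. A *product vector* has the form $\bigotimes_s a_s$. We write $z\sim z'$ if $z$ and $z'$ differ at exactly one site. The differences $\delta_{z'}-\delta_z$ with $z\sim z'$ span the neutral vectors.

Let $f$ depend on a finite set $\Delta$ of sites. Suppose that $S$ is partitioned into finite blocks, each carrying a vector, and that all but finitely many of these vectors have mass one. Their tensor product is paired with $f$ by summing $f$ against the vectors of the blocks that meet $\Delta$, and multiplying by the masses of the others. We denote this by $\langle\,\cdot\,,f\rangle$. A neutral factor outside $\Delta$ makes the pairing vanish.

The constants are chosen in the following order. Lemma 3 gives $K=K(d)$. We set $N=K+1$ and $\rho=2Nr$, and write

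$$A^+=\{s:\operatorname{dist}(s,A)\le\rho\},\qquad A^\circ=\{s:B(s,\rho)\subset A\}.$$

Next, $m$ is a large integer depending only on $d,q,r$, and

$$R=200dm,\qquad L=12R,\qquad M=\lceil m^{d-1/2}\rceil .$$

Finally $\varepsilon>0$ is small. In counting estimates such as $O(m^{d-1})$, the constants depend only on $d,q,r$. Hence a polynomial in $m$ times $2^{O(m^{d-1})}$ is smaller than $2^M$. In estimates involving $\varepsilon$, the constants may also depend on $m$ and $\Phi$. All choices are made so as to commute with translations.

## 3 Construction of the automaton.

### 3.1 An approximate automaton.

An *index* is a finitely supported map $\alpha:S\to\mathbb N$, and its size is $|\alpha|=\sum_s\alpha(s)$. Its *components* are its restrictions to the connected components of its support, two sites being adjacent when their distance is at most $r$.

Let $\mathcal I_s$ consist of $0$ and of the connected indices of size at most $N$ whose support contains $s$. A *diagram* is a family $\omega=(\omega_s)$, with $\omega_s\in\mathcal I_s$, having finitely many nonzero entries. Its *total* is the index $\bar\omega=\sum_s\omega_s$.

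**Lemma 1** *There are vectors $g_{s,\alpha}(x)\in\mathbb R^F$, for $\alpha\in\mathcal I_s$, with the following properties. One has $g_{s,0}(x)=\delta_{x_s}$, and $g_{s,\alpha}(x)=\pi_s(\cdot|x)-\delta_{x_s}$ if $|\alpha|=1$. For $\alpha\ne0$, $g_{s,\alpha}(x)$ is neutral and depends only on the states within distance $r$ of the support of $\alpha$. For every connected $\alpha$ with $1\le|\alpha|\le N$ and support $A$,*

$$\sum_{y\in F^A}\pi_A(y\,|\,x)\sum_{\omega:\ \bar\omega=\alpha}\ \bigotimes_{s\in A}g_{s,\omega_s}(yx)=0.\tag{2}$$

Proof. For $|\alpha|=1$, (2) is immediate. We proceed by induction on $|\alpha|$. The diagrams with at least two nonzero entries involve only smaller indices, and they contribute a neutral vector to (2). The other diagrams contribute

$$\sum_y\sum_{s\in A}\pi_A(y\,|\,x)\,g_{s,\alpha}(yx)\otimes\delta_{y_{A\setminus s}},$$

which can be made equal to any neutral vector. We make one choice for each value of $x$ on the sites outside $A$ within distance $r$ of $A$. □

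Define

$$G_s(x)=\sum_{\alpha\in\mathcal I_s}\varepsilon^{|\alpha|}g_{s,\alpha}(x)=(1-\varepsilon)\delta_{x_s}+\varepsilon\pi_s(\cdot|x)+O(\varepsilon^2).\tag{3}$$

This vector has mass one and depends only on $x$ in $B(s,\rho)$.

Let $\mathcal Z(\omega)$ be the union of the supports of the components of $\bar\omega$ of size larger than $N$. A site $v$ belongs to $\mathcal Z(\omega)$ if and only if it lies in a connected set of at most $N+1$ sites of the support on which the sum of $\bar\omega$ exceeds $N$. This property depends only on $\omega$ in $B(v,\rho)$, and

$$v\in\mathcal Z(\omega)\ \Longrightarrow\ \sum_{s\in B(v,\rho)}|\omega_s|\ge N+1.\tag{4}$$

Call $u$ a *leader* of $\omega$ if it is the least element of $\mathcal Z(\omega)\cap B(u,L)$. Call a finite set $\Gamma\subset S$ *separated* if its points are at mutual distances larger than $L$. The leaders form a separated set.

For a Gibbs field $\pi$, a local function $f$ and a separated set $\Gamma$, put

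$$\mathcal R_\Gamma(f)=\sum_{\omega:\ \text{all }u\in\Gamma\text{ are leaders}}\varepsilon^{|\bar\omega|}\int\Big\langle\bigotimes_s g_{s,\omega_s}(x),f\Big\rangle\,\pi(dx).$$

Only the finitely many diagrams with $\omega_s=0$ outside $\Delta$ contribute.

**Lemma 2** *One has $\int f\,d\pi=\sum_\Gamma(-1)^{|\Gamma|}\mathcal R_\Gamma(f)$.*

Proof. If $\mathcal Z(\omega)$ is not empty, its least element is a leader. By inclusion–exclusion, the right-hand side is therefore the sum over the diagrams with $\mathcal Z(\omega)=\emptyset$. Group these according to their total $\alpha$. The total $0$ gives $\int f\,d\pi$.

If $\alpha\neq0$, take a component $\alpha'$, with support $A$. A diagram of total $\alpha$ is the sum of a diagram of total $\alpha'$ and one of total $\alpha-\alpha'$, and its factors outside $A$ do not depend on $x_A$. Since $|\alpha'|\le N$, averaging over $x_A$ gives zero by (2). □

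### 3.2 Stations.

Stations are markers, in the spirit of [Krieger 1982]. We define them through parities of small bias (cf. [Naor and Naor 1993]), so that they are cheap to create. Let

$$\mathcal C=\{c\in10m\mathbb Z^d:\ 0<|c|\le R\}.$$

The cardinality of $\mathcal C$ depends only on $d$.

**Lemma 3** *There is $K=K(d)$ such that, for large $m$, there is a translation invariant rule which declares a site $v$ flagged or not according to the states in $B(v,m)$, with the following property. Let $V\subset B(u,2L)$ contain the balls $B(u+c,m)$, $c\in\mathcal C$. Any configuration on $V$ can be changed at no more than $K$ sites so that, among the $v$ with $B(v,m)\subset V$, exactly those of $u+\mathcal C$ are flagged.*

Proof. Let $n$ be the least integer with $2^n>3|B(0,2L)|$, and let $m'=\lfloor m/\sqrt d\rfloor$. There is a map $h:S\to\mathbb F_2^n$, vanishing outside $B(0,m)$, such that

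$$\Big|\frac1{|Q|}\sum_{s\in Q}(-1)^{\xi\cdot h(s)+\xi'\cdot h(s-t)}\Big|\le m^{-1/4}\tag{5}$$

for all cubes $Q\subset B(0,m)$ of side $m'$, all $t\ne0$, all $\xi\ne0$ and all $\xi'$.

To see this, take the values of $h$ on $B(0,m)$ independent and uniform, and list $Q$ by increasing $s\cdot t$. Then $h(s)$ is independent of $h(s-t)$ and of the earlier terms, so the signs in (5) are independent and uniform. By Hoeffding's inequality, (5) fails with probability at most $2\exp(-|Q|m^{-1/2}/2)$. There are only polynomially many distinct conditions, so a suitable $h$ exists.

Let $\bar x_s\in\mathbb F_2$ be the indicator of $x_s\ne0$, and let $h_v(x)=\sum_s\bar x_s\,h(s-v)$. Declare $v$ flagged if $h_v(x)=0$.

Partition $S$ into cubes of side $m'$. The number of these cubes contained in $V$ is bounded in terms of $d$. In each of them, draw $k$ independent uniform sites, and switch $\bar x_s$ each time $s$ is drawn.

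Let $T$ be either $u+\mathcal C$, or this set together with one other site $v$ such that $B(v,m)\subset V$. Consider the Fourier coefficient of the law of $(h_t)_{t\in T}$ at a nonzero $(\xi_t)$. Its modulus is

$$\prod_Q\Big|\frac1{|Q|}\sum_{s\in Q}(-1)^{\sum_t\xi_t\cdot h(s-t)}\Big|^k .$$

If $\xi_v\ne0$, consider the cube containing $v$. Otherwise consider the cube containing some $t$ with $\xi_t\ne0$. A cube meets at most one ball $B(u+c,m)$, so (5) applies to the chosen cube. The modulus is thus at most $m^{-k/4}$.

Choose $k=k(d)$ such that $2^{n(|\mathcal C|+1)}m^{-k/4}\le1/2$ for large $m$. Each value of $(h_t)_{t\in T}$ then has probability between $\frac12 2^{-n|T|}$ and $\frac32 2^{-n|T|}$. The required event has probability at least

$$2^{-n|\mathcal C|}\Big(\frac12-\frac32\,2^{-n}|B(0,2L)|\Big)>0.\qquad\square$$

Say that $t$ is *marked* if all the sites of $t+\mathcal C$ are flagged. Let $\Lambda_u=B(u,m)$. We call $u$ a *station* of $x$ if, for every $y\in F^{\Lambda_u}$, $u$ is the one and only marked site of $yx$ in $B(u,3R)$. The set of stations is denoted by $\mathcal A(x)$.

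Given a separated set $\Gamma$, assign each site to the nearest point of $\Gamma$, taking the least one in case of a tie. Let $V_u$ and $W_u$ be the sets of sites assigned to $u$ and lying within distance $2L$ and $2L+\rho$ of $u$, respectively. Say that $x$ is *$u$-good* if, among the $v$ with $B(v,m)\subset V_u\setminus\Lambda_u$, exactly those of $u+\mathcal C$ are flagged. By Lemma 3, any configuration becomes $u$-good after at most $K$ changes in $V_u\setminus\Lambda_u$.

**Lemma 4**

*(i) Distinct stations are more than $3R$ apart. If $u\in\mathcal A(x)$, changing $x$ on $\Lambda_u$ does not change $\mathcal A(x)$.*

*(ii) If $x$ is $u$-good, then $u$ is a station, and there is no other station within distance $2m$ of $W_u$.*

Proof. (i) Stations are marked, which gives the first assertion. The mark at $t$ depends only on $B(t,R+m)$. A change on $\Lambda_u$ therefore alters no mark, and $u$ remains a station. If $v$ is another station, no ball $B(t,R+m)$ meets both $\Lambda_u$ and $\Lambda_v$. Simultaneous changes on these two sets thus alter no mark, and $v$ remains a station. By symmetry, the two sets of stations are equal.

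(ii) The site $u$ is marked, goodness does not depend on the states in $\Lambda_u$, and $V_u$ contains all sites at distance less than $6R$ from $u$. It suffices to show that a site $t\ne u$ within distance $2m$ of $W_u$ is not marked. We do so by finding $c\in\mathcal C$ with

$$t+c\notin u+\mathcal C,\qquad B(t+c,m)\subset V_u\setminus\Lambda_u .$$

Suppose first that $|t-u|\le3R$, so that all the balls $B(t+c,m)$ lie in $V_u$. If $t-u\notin10m\mathbb Z^d$, no $t+c$ lies in $u+\mathcal C$, and at most one of the balls meets $\Lambda_u$. If $t-u\in10m\mathbb Z^d$, take $c$ maximizing $c\cdot(t-u)$. Then $t-u+c\notin\mathcal C\cup\{0\}$, so this $c$ works.

Suppose now that $|t-u|>3R$. We only need $B(t+c,m)\subset V_u$. Let $\mathcal K\subset\mathbb R^d$ be the convex set of points within distance $2L$ of $u$ and at least as close to $u$ as to any other point of $\Gamma$. It contains the ball of radius $L/2$ about $u$, and the lattice points of its interior belong to $V_u$.

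The site $t$ is within $3m$ of some $z\in\mathcal K$. By convexity, $\mathcal K$ contains the ball of radius $R/8=25dm$ about $z'=z+\frac R{4L}(u-z)$, and $|z'-z|\le R/2$. Take a nonzero $c\in10m\mathbb Z^d$ with $|t+c-z'|\le15dm$. Then $|c|\le R$ and $B(t+c,m)\subset V_u$. □

By (i), the event that the stations in a given finite region are exactly $u_1,\dots,u_j$ does not depend on the states in $\bigcup_i\Lambda_{u_i}$. Hence, *under an integral with respect to a Gibbs field, we may average independently over the states in the sets $\Lambda_u$ of finitely many stations, or in subsets of them, using their conditional distributions.*

### 3.3 The rule inside a station.

For a separated set $\Gamma$, define $\iota_s(\omega)$ as follows. If $s\in\Gamma$, it is the indicator of $s\in\mathcal Z(\omega)$. If $s<u$ and $|s-u|\le L$ for some $u\in\Gamma$, it is the indicator of $s\notin\mathcal Z(\omega)$. Otherwise it is $1$. Thus $\prod_s\iota_s(\omega)$ indicates that all the points of $\Gamma$ are leaders. Put

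$$\psi_s(y,\omega)=w_s(y)\,\iota_s(\omega)\,\varepsilon^{|\omega_s|}\,g_{s,\omega_s}(y).$$

This vector depends only on the restriction of $(y,\omega)$ to $B(s,\rho)$.

Let $\ell=\ell(d,q,r)$ be the integer fixed in the next proof. Let $I\subset B(0,m/2)$ be a cube of side $\ell\lfloor m/(2\ell\sqrt d)\rfloor$, and let $I_u=u+I$. Consider the vectors

$$\sum_{(y,\omega)\text{ on }I^\circ}\ \bigotimes_{s\in I}\psi_s(y,\omega)\ \in E_I,\tag{6}$$

for all separated $\Gamma$, all real $\varepsilon$, and all values of $(y,\omega)$ outside $I^\circ$.

**Lemma 5** *There is $\kappa=\kappa(d,q,r)>0$ such that, for large $m$, the vectors (6) lie in the span of at most $q^{(1-\kappa)|I|}$ product vectors.*

Proof. Only $\Gamma\cap B(0,2L)$ matters, and it takes polynomially many values. We may therefore fix $\Gamma$.

Cut $I$ into cubes $Q$ of side $\ell$. The variables on $Q^\circ$ occur only in the factors indexed by $Q$. So (6) is a sum of tensor products, over $Q$, of vectors

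$$\sum_{(y,\omega)\text{ on }Q^\circ}\ \bigotimes_{s\in Q}\psi_s(y,\omega).$$

Such a vector depends on the variables on $Q^+\setminus Q^\circ$, and is a polynomial of degree at most $N\ell^d$ in $\varepsilon$. For a given $Q$, these vectors span a space of dimension at most

$$(N\ell^d+1)\,(q|\mathcal I_0|)^{O(\ell^{d-1})}.$$

Fix $\ell$ so that this is less than $q^{\ell^d}$. The span then lies in the kernel of a nonzero linear form $\phi$ on $E_Q$.

This kernel has a basis of product vectors. Indeed, for generic bases $(e_{s,a})_{a\in F}$ of $\mathbb R^F$, all the vectors $e_z=\bigotimes_se_{s,z_s}$ satisfy $\phi(e_z)\neq0$. For $z\sim z'$, the difference $e_z/\phi(e_z)-e_{z'}/\phi(e_{z'})$ is a product vector. The differences along a spanning tree form a basis of $\ker\phi$.

Taking tensor products gives $(q^{\ell^d}-1)^{|I|/\ell^d}$ product vectors for each $\Gamma$, and the lemma follows. □

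Choose disjoint subsets $J,J'$ of $I$, with $|J|=4M$ and $|J'|=M$, such that the balls $B(s,r)$, $s\in J\cup J'$, are disjoint and contained in $I$. Let $H$ be the union of these balls with their centres removed, and let $I'=I\setminus(J\cup J'\cup H)$. For large $m$ we have $|I'|\ge(1-\kappa)|I|$.

Say that $z\in F^I$ is *armed* if it vanishes on $H$. Under $\pi_I(\cdot|x)$, given that $z$ is armed, the states on $J\cup J'$ are independent with common law $\eta=\pi_0(\cdot\,|\,\mathbf 0)$, and they are independent of $z_{I'}$. The states on $J$ will be the shared random variables.

The next proposition gives a positive rule on $I$ that preserves the conditional distribution and can add any small neutral vector from the span of (6) to its output.

**Proposition 1** *There is a subspace $U\subset E_I$, independent of $\varepsilon$ and containing the vectors (6), with the following property. For each $\mu=\pi_I(\cdot|x)$, there are strictly positive product probabilities $b(z)=\bigotimes_{s\in I}b_s(z)$, $z\in F^I$, independent of $\varepsilon$, such that:*

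*(a) $\sum_z\mu(z)\,b(z)=\mu$.*

*(b) For armed $z$, $b(z)$ belongs to $U$ and does not depend on $z_J$.*

*(c) For armed $z$ and neutral $\tau\in U$, there are a site $\sigma(z)\in I$ and a neutral vector $e(z,\tau)\in\mathbb R^F$, linear in $\tau$, both independent of $z_J$ and of $\varepsilon$, with*

$$\sum_{z\text{ armed}}\mu(z\,|\,\text{armed})\ e(z,\tau)\otimes\bigotimes_{s\ne\sigma(z)}b_s(z)=\tau .\tag{7}$$

Proof. We first solve (a) alone. Let $t>0$ be small. For armed $z$, define $v(z)=\bigotimes_sv_s(z)$ by

$$v_s(z)=\begin{cases}\eta,& s\in J\cup J',\\ (1-t)\delta_0+\frac t{q-1}\sum_{a\ne0}\delta_a,& s\in H,\\ (1-t^2)\delta_{z_s}+t^2\eta,& s\in I'.\end{cases}$$

For unarmed $z$, put

$$b_s(z)=\delta_{z_s}+\frac t{\mu(z)}\sum_{z'}c(z,z')\,(\delta_{z'_s}-\delta_{z_s}),$$

where $z'$ ranges over the configurations differing from $z$ exactly at $s$, and the $c(z,z')$ are unknowns. The function

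$$\Psi(t,c)=\frac1t\Big(\sum_{z\text{ armed}}\mu(z)v(z)+\sum_{z\text{ unarmed}}\mu(z)b(z)-\mu\Big)$$

is a polynomial with neutral values, because the bracket vanishes at $t=0$. Moreover,

$$\Psi(0,c)=\sum_{z\text{ unarmed}}\ \sum_{z'\sim z}c(z,z')(\delta_{z'}-\delta_z)+\sum_{z\text{ armed}}\ \sum_{\substack{z'\sim z\\ z'\text{ unarmed}}}\frac{\mu(z)}{q-1}(\delta_{z'}-\delta_z).$$

This vanishes if $c(z,z')=\mu(z')/(q-1)$ for armed $z'$ and $c(z,z')=1$ otherwise.

The edges $z\sim z'$ with an unarmed end connect $F^I$: one may first make a site of $H$ nonzero, and then change the other sites. So the derivative of $\Psi(0,\cdot)$ maps onto the neutral vectors. By the implicit function theorem, for small $t>0$ there is a positive $c$ at which $\Psi(t,\cdot)$ vanishes and is a submersion, and all the factors above are strictly positive. Fix one such $t$ for the finitely many $\mu$. Any sufficiently small change of the probabilities $v(z)$ can now be compensated by a change of $c$.

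Give each product vector $\mathbf a=\bigotimes_sa_s$ of Lemma 5 its own value of $z_{I'}$, and let $v=v(z)$ for this value. Let $n=|I|$, and let $\theta>0$ be small. For $0\le i\le n$, let $v^i$ be the probability proportional to $\bigotimes_s(v_s+i\theta a_s)$. This last expression is a polynomial in $i$ of degree at most $n$, with coefficient $\theta^n\mathbf a$ in degree $n$. By interpolation, as in [Bini 1980], $\mathbf a$ lies in the span of $v^0,\dots,v^n$.

Join $v^i$ to $v^{i+1}$ by changing one factor at a time. This gives a path of $n^2+1$ points starting at $v$. For unused values of $z_{I'}$, take the constant path. Since $q^M\ge n(n^2+1)$, we can let $z_{J'}$ select a point $b(z)$ of the path and a site $\sigma(z)\in I$, in such a way that every pair is selected. For small $\theta$, all these points are positive and close to $v(z)$, and we adjust $c$ to get (a).

Let $\mathcal V$ be the set of points of all the paths, and let $U$ be its span. Neither depends on $\mu$, and (b) holds. The set $\mathcal V$ is connected under changes of a single factor. The differences between points of $\mathcal V$ that differ in one factor therefore span the neutral vectors of $U$. Each such difference has the form of the left-hand side of (7), with $e$ nonzero for only one value of $(z_{I'},z_{J'})$. A linear right inverse gives (c). □

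We identify $U$ with its translates, and define the *base rule* $b_s(x)$ on the whole lattice.

- If $s\in I_u$ for a station $u$, it is given by Proposition 1, with $\mu_u=\pi_{I_u}(\cdot|x)$ and $z=x_{I_u}$.
- If $s\in I_u^+\setminus I_u$ for a station $u$, it is $(1-\varepsilon)\delta_{x_s}+\varepsilon\bar\pi_s(x)$, where $\bar\pi_s(x)$ is the marginal at $s$ of $\pi_{I_u\cup\{s\}}(\cdot|x)$.
- Elsewhere it is $G_s(x)$.

Outside the cubes $I_u$, the vector $b_s(x)$ does not depend on the states in these cubes. It equals $\delta_{x_s}+O(\varepsilon)$, and its entries are at least a positive constant times $\varepsilon$. We write $\mu'_u\in U$ for the $\mu_u$-average of $b(z)$ given that $z$ is armed.

### 3.4 Signals.

We now describe the corrections that a station can produce. Let $u\in\mathcal A(x)$, and let $W\supset\Lambda_u$ be a finite set which meets $\Lambda_v$ for no other station $v$. The *positions* of $W$ are the cube $I_u$, counted as one position, and the sites of $W\setminus I_u$. Put

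$$\mathbf b_W(x)=\mu'_u\otimes\bigotimes_{s\in W\setminus I_u}b_s(x).$$

An *elementary vector* is obtained from $\mathbf b_W(x)$ by replacing the factors at a nonempty set of at most $M$ positions by neutral vectors. A replacement at a site must be $o(\varepsilon)$. A replacement at $I_u$ must belong to $U$ and be $o(1)$, as $\varepsilon\to0$. A *signal* on $W$ is a sum of at most $2^M$ elementary vectors, given together with its list of terms. Signals are neutral.

**Lemma 6** *Let $k\geq1$, let $t\in U$ with $t=O(\varepsilon^k)$, and let $a_s$, $s\in W\setminus I_u$, be bounded vectors of mass one. Assume that $a_s=b_s(x)$ except at $O(m^{d-1})$ sites, and that $a_s-b_s(x)=O(\varepsilon)$ except at no more than $k-1$ sites. Then*

$$t\otimes\bigotimes_sa_s-\operatorname{mass}(t)\,\mathbf b_W(x)$$

*is a sum of $2^{O(m^{d-1})}$ elementary vectors.*

Proof. Write $t=\operatorname{mass}(t)\mu'_u+\tau$ and $a_s=b_s+(a_s-b_s)$, and expand. The term without a neutral factor is $\operatorname{mass}(t)\mathbf b_W$.

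In any other term, absorb the scalar $\operatorname{mass}(t)$, if present, into a neutral factor. If $n$ sites of $W\setminus I_u$ carry a neutral factor, the product of the norms of all the neutral factors is $O(\varepsilon^{n+1})$. Rescale them, keeping their tensor product fixed, so that those at sites are $O(\varepsilon^{1+1/(n+1)})$ and the one at $I_u$, if any, is $O(\varepsilon^{1/(n+1)})$. □

Fix a probability vector $\mu_*\in U$.

**Lemma 7** *Let $D$ be a finite set disjoint from $I_u$. For $z\in F^D$, let $\mathbf a(z)=\delta_z+O(\varepsilon)$ be a vector of mass one. Let $T\in U\otimes E_D$ be neutral and $O(\varepsilon^k)$, and assume that its marginal on $D$ is $O(\varepsilon^{k+1})$. Then $T=\sum_z\Theta_z$, where*

$$\Theta_z=\tau_z\otimes\mathbf a(z)+\sum_{z'\sim z}c_{z,z'}\,\mu_*\otimes\big(\mathbf a(z')-\mathbf a(z)\big),\tag{8}$$

*each $\tau_z\in U$ is neutral and $O(\varepsilon^k)$, and $c_{z,z'}=O(\varepsilon^{k+1})$.*

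Proof. The $\mathbf a(z)$ form a basis close to the standard one, so $T=\sum_zt_z\otimes\mathbf a(z)$ with $t_z\in U$ and $t_z=O(\varepsilon^k)$. The marginal on $D$ is $\sum_z\operatorname{mass}(t_z)\mathbf a(z)$. Hence the masses of the $t_z$ are $O(\varepsilon^{k+1})$, and their sum is zero. Take $\tau_z=t_z-\operatorname{mass}(t_z)\mu_*$, and write the neutral vector $(\operatorname{mass}(t_z))_z$ as a combination of the differences $\delta_{z'}-\delta_z$. □

When Lemma 6 is applied to the terms of (8), the multiples of $\mathbf b_W$ cancel. We use this twice. The first signal compensates for having replaced $G$ by the base rule near a station.

**Lemma 8** *For each station $u$ of $x$, there is a signal $\Sigma_u^0(x)$ on $\Lambda_u^+$, depending only on the states in $B(u,2m)\setminus I_u$, such that the two vectors*

$$\tilde G_u(x)=\mu_u\otimes\bigotimes_{s\in\Lambda_u^+\setminus I_u}b_s(x)+\Sigma^0_u(x)\qquad\text{and}\qquad\bigotimes_{s\in\Lambda_u^+}G_s(x)$$

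*have the same average when the states in $\Lambda_u$ are drawn from $\pi_{\Lambda_u}(\cdot|x)$.*

Proof. Drop the index $u$, fix $x$ outside $\Lambda$, and let $D=\Lambda\setminus I$. For $s\in\Lambda^+\setminus\Lambda$ and $y\in F^\Lambda$, we have

$$b_s(yx)=G_s(yx)=\sum_{a\in F}\gamma_s(a|y)\,\tilde\delta_{s,a},$$

where $\tilde\delta_{s,a}=(1-\varepsilon)\delta_{x_s}+\varepsilon\delta_a$ and $\gamma_s(\cdot|y)=\delta_{x_s}+\varepsilon^{-1}(G_s(yx)-\delta_{x_s})$. For $a\in F^{\Lambda^+\setminus\Lambda}$, let $\tilde\delta_a$ and $\gamma(a|y)$ be the corresponding products. The weights $\gamma(a|y)$ are bounded and do not depend on $y$ in $I^+$.

The difference to be compensated is $\sum_aT_a\otimes\tilde\delta_a$, with

$$T_a=\sum_y\pi_\Lambda(y|x)\,\gamma(a|y)\Big[\bigotimes_{s\in\Lambda}G_s(yx)-\pi_I(\cdot|yx)\otimes\bigotimes_{s\in D}b_s(yx)\Big].$$

The vector $T_a$ is neutral. It belongs to $U\otimes E_D$, by (6) with $\Gamma=\emptyset$; the case $\varepsilon=0$ of (6) shows that $\pi_I(\cdot|yx)\in U$. Replacing each $G_s$ and $b_s$ in the bracket by $\delta_{y_s}$ makes the sum vanish, so $T_a=O(\varepsilon)$. By (3), its marginal on $D$ is

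$$\varepsilon\sum_{s\in I^+\setminus I}\ \sum_y\pi_\Lambda(y|x)\,\gamma(a|y)\,\big(\pi_s(\cdot|yx)-\bar\pi_s(yx)\big)\otimes\delta_{y_{D\setminus s}}+O(\varepsilon^2).$$

Each inner sum vanishes on averaging over the states in $I\cup\{s\}$.

Lemma 7 thus applies with $k=1$ and $\mathbf a(z)=\bigotimes_{s\in D}b_s(zx)$, and gives $T_a=\sum_z\Theta_{a,z}$. When the states in $D$ are $z$, put

$$\Sigma^0=\frac1{\pi_\Lambda(y_D=z\,|\,x)}\sum_a\Theta_{a,z}\otimes\tilde\delta_a .$$

This has the required average. Its factors outside $I$ differ from the base rule only on $\Lambda^+\setminus\Lambda$, on $I^+\setminus I$, and within distance $\rho$ of the site where $z'$ differs from $z$. They differ by $O(\varepsilon)$, except at that one site. Lemma 6, with $k=1$ for the first term of (8) and $k=2$ for the others, shows that $\Sigma^0$ is a signal. □

The other signals produce the terms of Lemma 2. For a separated set $\Gamma$, let $V=\bigcup_uV_u$ and $W=\bigcup_uW_u$. The *seam* is the set $V\setminus\bigcup_uV_u^\circ$. Let $\beta$ denote an assignment of values $(y_s,\omega_s)\in F\times\mathcal I_s$ to the sites of the seam. For $u\in\Gamma$, let $\beta_u$ be the restriction of $\beta$ to $W_u^+$, and let $\Gamma_u=\Gamma\cap B(u,5L)$. A pair $\lambda=(\Gamma_u,\beta_u)$ obtained in this way is an *instruction* at $u$. We also count the symbol $0$, which refers to $\Sigma_u^0$, as an instruction.

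The set $\Gamma_u$ determines $V_u$, $W_u$, the parts of $V$ and of the seam that lie in $W_u^+$, and the functions $\iota_s$ for $s\in V_u$. If the domains of $\beta_u$ and $\beta_v$ meet, then $|u-v|\le5L$. The domain of $\beta_u$ and the set $W_u\setminus V_u^\circ$ lie within distance $\rho$ of boundedly many spheres and hyperplanes, so they have $O(m^{d-1})$ sites. There are therefore at most $2^M$ instructions at $u$.

**Lemma 9** *To each instruction $\lambda\ne0$ at $u$ one can attach a vector $\Sigma_u^\lambda(x)\in E_{W_u}$, depending only on the states in $W_u^+\setminus I_u$. It is a signal if $x$ is $u$-good, and is zero otherwise. For every separated $\Gamma$, every Gibbs field $\pi$ and every local $f$,*

$$\sum_\beta\int\Big\langle\bigotimes_{u\in\Gamma}\Sigma_u^{(\Gamma_u,\beta_u)}(x)\otimes\bigotimes_{s\notin W}G_s(x),\,f\Big\rangle\,\pi(dx)=(-1)^{|\Gamma|}\,\mathcal R_\Gamma(f).\tag{9}$$

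Proof. The conditions defining $\mathcal R_\Gamma(f)$ involve $\omega$ only on $V$. Summing over $\omega$ outside $V$ produces the factors $G_s$. Now average over the states in $V$, and fix the variables $\beta$ on the seam. The variables on $V_u^\circ$ occur only in the factors indexed by $V_u$. Therefore

$$\mathcal R_\Gamma(f)=\int\frac1{Z(x)}\sum_\beta\Big\langle\bigotimes_{u\in\Gamma}(T_u\otimes T'_u)\otimes\bigotimes_{s\notin W}G_s(x),\,f\Big\rangle\,\pi(dx),\tag{10}$$

where $Z(x)=\sum_{y\in F^V}\prod_{s\in W}w_s(yx)$ and

$$T_u=\prod_{s\in W_u\setminus V_u}w_s(yx)\sum_{(y,\omega)\text{ on }V_u^\circ}\ \bigotimes_{s\in V_u}\psi_s(yx,\omega),\qquad T'_u=\bigotimes_{s\in W_u\setminus V_u}G_s(yx).$$

Both vectors depend only on $\lambda=(\Gamma_u,\beta_u)$ and on $x$ in $W_u^+\setminus V$.

Let $D=V_u\setminus I_u$. By (6), $T_u\in U\otimes E_D$. By (4), applied at $u$, every term of $T_u$ has a neutral factor and is $O(\varepsilon^{K+2})$.

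For $z\in F^D$, extend $z$ by the state $0$. Let $\mathbf a(z)$ be the product over $D$ of the base rule at this configuration, computed as if $u$ were its only station. Lemma 7, with $k=K+1$, gives $T_u=\sum_z\Theta_z$. For each $z$, choose a $u$-good $\hat z\in F^D$ which differs from $z$ at no more than $K$ sites. Define

$$\Sigma_u^\lambda(x)=-\frac1{\bar w_u(x)}\sum_{z:\ \hat z=x_D}\Theta_z\otimes T'_u,\qquad\bar w_u(x)=\sum_{y\in F^{I_u}}\prod_{s\in W_u}w_s(yx).$$

The sum is empty unless $x$ is $u$-good, and it has polynomially many terms.

Let $x$ be $u$-good. By Lemma 4 (ii), $u$ is the only station that affects the base rule on $W_u$. The factors of $\mathbf a(z)\otimes T_u'$ differ from $b_s(x)$ only on $W_u\setminus V_u^\circ$, on $I_u^+\setminus I_u$, and within distance $\rho$ of the at most $K$ sites where $z\neq x$. They differ by $O(\varepsilon)$, except at those sites. The same holds for $z'\sim z$, with $K+1$ in place of $K$. Lemma 6, with $k=K+1$ for the first term of (8) and $k=K+2$ for the others, shows that $\Sigma^\lambda_u(x)$ is a signal.

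Finally, average the left-hand side of (9) over the states in $V$. The integrand does not depend on the states in the cubes $I_u$, $u\in\Gamma$. Summing over these gives the weight $\prod_u\bar w_u(x)/Z(x)$, which cancels the denominators $\bar w_u$. The sum over the remaining states then factorizes over $u$, and each factor is $-\sum_z\Theta_z\otimes T_u'=-T_u\otimes T_u'$. Comparison with (10) gives (9). □

No signal of $u$ changes when $x$ is modified on $\Lambda_v$, for a station $v\ne u$. This is clear for $\lambda=0$. For $\lambda\ne0$, either $\Lambda_v$ is disjoint from $W_u^+$, or Lemma 4 shows that the signal is zero both before and after the modification.

### 3.5 Definition of the automaton.

Split $J$ into sets $J_0,J_1,J_2$, of sizes $2M$, $M$ and $M$. Call a station $u$ armed if $x_{I_u}$ is armed. Fix a function $\chi$ on $F$ with mean $0$ and variance $1$ under $\eta$. An armed station uses its three groups of states as follows.

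*Choice of a term.* Through a fixed surjection, the states on $u+J_0$ select a pair $(\lambda,i)$, where $\lambda$ is an instruction at $u$ and $1\le i\le2^M$. Let $\operatorname{pr}_u(\lambda,i)>0$ be the $\mu_u$-probability that $u$ is armed and selects this pair. It does not depend on $\varepsilon$.

*Coordination of positions.* Let $\chi_{u,1},\dots,\chi_{u,M}$ be the values of $\chi$ at the states on $u+J_1$.

*Coordination of stations.* Two distinct stations are *neighbours* if their distance is at most $5L$. A station has fewer than $M$ neighbours. For neighbours $u<v$, with $u$ armed, let $\chi_{uv}$ be the value of $\chi$ at the $j$-th site of $u+J_2$, where $j$ is the rank of $v$ among the neighbours of $u$.

Suppose that $u$ selects an instruction $(\Gamma_u,\beta_u)$, and let $v$ be a neighbour of $u$. Put $a_{uv}=\mathbf 1[v\notin\Gamma_u]$. If $v$ is unarmed or selects the instruction $0$, put $\varphi_{uv}=a_{uv}$.

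If $v$ selects an instruction $(\Gamma_v,\beta_v)$, say that $u$ and $v$ *agree* when $v\in\Gamma_u$, $u\in\Gamma_v$, and $\beta_u=\beta_v$ on their common domain. For such a pair, with $u<v$, put

$$\varphi_{uv}=a_{uv}+\chi_{uv},\qquad\varphi_{vu}=a_{vu}+\big(\mathbf 1[u,v\text{ agree}]-a_{uv}a_{vu}\big)\chi_{uv}.$$

Averaging over the states on the sets $J_2$ gives, for either order of $u$ and $v$ and whenever these quantities are defined,

$$\mathbb E\,\varphi_{uv}=\mathbf 1[v\notin\Gamma_u],\qquad\mathbb E\,\varphi_{uv}\varphi_{vu}=\mathbf 1[u,v\text{ agree}].\tag{11}$$

Different pairs use independent variables. Let

$$\varphi_u=\mathbf 1[\Gamma_u\subset\mathcal A(x)]\prod_{v\text{ neighbour of }u}\varphi_{uv}.$$

If $u$ selects the instruction $0$, let $\varphi_u=1$.

*The rule.* An armed station $u$ which selects $(\lambda,i)$ takes the $i$-th term of $\Sigma_u^\lambda(x)$, and does nothing if there is no such term. Let $o_0,\dots,o_n$ be the replaced positions of this term, and let $e_0,\dots,e_n$ be the neutral vectors placed there. Put

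$$\zeta_0=\frac{\varphi_u\,\chi_{u,1}\cdots\chi_{u,n}}{\operatorname{pr}_u(\lambda,i)},\qquad\zeta_j=\chi_{u,j}\quad(1\le j\le n).$$

If $o_j$ is a site, the station adds $\zeta_je_j$ to the base rule at that site. If $o_j=I_u$, it adds $\zeta_j\,e(z,e_j)$ at the site $\sigma(z)$ of $I_u$, where $z=x_{I_u}$. We define $p_s(x)$ to be $b_s(x)$ plus all the additions made at $s$.

### 3.6 Proof of Theorem 1.

The rule $p_s$ is translation invariant. It has range $R_0=15L$, which depends only on $d,q,r$. Each $p_s(x)$ has mass one, because the additions are neutral.

Outside the cubes $I_u$, the entries of the base rule are at least a constant times $\varepsilon$, and each site receives boundedly many additions, each of which is $o(\varepsilon)$. In a cube $I_u$, the base rule is positive and independent of $\varepsilon$, and the only addition comes from $u$ and is $o(1)$. There are finitely many local configurations, so $p_s(x)$ is strictly positive for small $\varepsilon$. Thus (1) defines a PCA.

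Let $\pi$ be a Gibbs field, and let $f$ depend on the finite set $\Delta$. We compute

$$\int Pf\,d\pi=\int\Big\langle\bigotimes_sp_s(x),f\Big\rangle\,\pi(dx).$$

Stations at distance more than $3L$ from $\Delta$ make no addition in $\Delta$, so we discard their additions. We then average over the states in the cubes $I_u$ of all the stations within distance $8L$ of $\Delta$. These states do not affect the set of stations, the signals, or the base rule outside the cubes. The averaging is done in four stages.

1. Fix which stations are armed, and the states on $u+J$ for those that are. This fixes all the $\zeta_j$. Average over the other states in the cubes. By Proposition 1 (b) and (c), the factor on an armed cube $I_u$ becomes $\mu'_u$, plus $\zeta_je_j$ if $o_j=I_u$. Expand the resulting product by choosing, at each position, either the base factor or one of the additions.

2. Average over the sets $J_1$. If some but not all of the additions of a station $u$ are chosen, one of the $\chi_{u,j}$ occurs exactly once, and the term vanishes. If all are chosen, these variables occur squared and average to one. The surviving terms are thus indexed by sets of *working* stations with disjoint replaced positions. Each working station contributes its elementary vector, multiplied by $\varphi_u/\operatorname{pr}_u(\lambda,i)$.

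3. Let $\Gamma$ be the set of working stations whose instruction is not $0$, and average over the sets $J_2$. By (11), $\prod_{u\in\Gamma}\varphi_u$ averages to the indicator of the following event: $\Gamma_u=\Gamma\cap B(u,5L)$ for all $u\in\Gamma$, and the $\beta_u$ coincide on their common domains. On this event, $\Gamma$ is separated and the $\beta_u$ are the restrictions of a unique $\beta$. Moreover, by Lemma 4, the sets $W_u$ for $u\in\Gamma$ and $\Lambda_v^+$ for $v\in\mathcal A(x)\setminus\Gamma$ are pairwise disjoint. The disjointness requirement of stage 2 is therefore automatic.

4. Average over the sets $J_0$ and over which stations are armed. For a working station, the probability $\operatorname{pr}_u(\lambda,i)$ cancels the denominator, and the sum over $i$ gives $\Sigma_u^\lambda(x)$. For any other station $v$, only the base factor on $I_v$ still depends on the states in $I_v$. It averages to $\mu_v$, by Proposition 1 (a).

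A station $v\notin\Gamma$ either does not work, or works with the instruction $0$. These two contributions add up to $\tilde G_v(x)$. We obtain

$$\int Pf\,d\pi=\sum_\Gamma\sum_\beta\int\Big\langle\bigotimes_{u\in\Gamma}\Sigma_u^{(\Gamma_u,\beta_u)}(x)\otimes\bigotimes_{v\in\mathcal A(x)\setminus\Gamma}\tilde G_v(x)\otimes\bigotimes_{\text{other }s}G_s(x),\,f\Big\rangle\,\pi(dx).\tag{12}$$

Here $\Gamma$ may range over all separated sets. Indeed, $\Sigma_u^{(\Gamma_u,\beta_u)}$ vanishes unless $u$ is a station, and the signals of the discarded stations are neutral and lie outside $\Delta$.

In each term of (12), now average over the states in $\Lambda_v$, for the stations $v\notin\Gamma$ such that $\Lambda_v^+$ meets $\Delta$. Only the factor $\tilde G_v$ depends on these states. By Lemma 8, it may be replaced by $\bigotimes_{s\in\Lambda_v^+}G_s(x)$. For the remaining $v$ the same replacement has no effect, since both vectors have mass one.

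The sum over $\beta$ in (12) has become the left-hand side of (9). By Lemmas 9 and 2,

$$\int Pf\,d\pi=\sum_\Gamma(-1)^{|\Gamma|}\mathcal R_\Gamma(f)=\int f\,d\pi .$$

This holds for every local $f$, so $\pi P=\pi$. □

## 4 Convergence of the sampler.

We use the relative entropy method of [Holley 1971]. It was applied to non-reversible particle systems in [Künsch 1984], and to the stationary measures of automata in [Dai Pra et al. 2002]. The only properties of $P$ that it needs are those stated in Theorem 1.

Proof of Theorem 2. Fix a Gibbs field $\pi$. For a probability $\nu$ on $\Omega$, let $\hat\nu$ be the law of $(X,Y)$, where $X$ has law $\nu$ and $Y$ has conditional law $P(X,\cdot)$. Under $\hat\pi$, the conditional distribution of $X_s$ given all the other variables is

$$\hat\pi_s(a)\ \propto\ \pi_s(a\,|\,X)\prod_{t\in B(s,R_0)}p_t(aX)(Y_t),\tag{13}$$

where $aX$ has the state $a$ at $s$. It involves only sites within distance $j_0=2R_0+r$ of $s$.

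Let $j\ge j_0$ be an integer. Consider the conditional distribution of $X_0$ under $\hat\nu$, given $X$ on $B(0,j)\setminus\{0\}$ and $Y$ on $B(0,R_0)$. Let $D_j(\nu)$ be its mean relative entropy with respect to $\hat\pi_0$. This is a continuous function of $\nu$. By Bayes' formula, the conditional distribution has the form (13), with $\nu(a\,|\,X_{B(0,j)\setminus\{0\}})$ in place of $\pi_0(a|X)$. Since $P$ is positive, $D_j(\nu)=0$ implies

$$\nu(\,\cdot\,|\,X_{B(0,j)\setminus\{0\}})=\pi_0(\,\cdot\,|\,X)\qquad\nu\text{-almost surely.}\tag{14}$$

Let $\nu$ be translation invariant, and let $\mathcal H_n(\nu)$ be its relative entropy with respect to $\pi$ on $B(0,n)$. The conditional probabilities of $\pi$ are bounded below, so $\mathcal H_n(\nu)\le C|B(0,n)|$ for a constant $C$ depending only on $\Phi$. The relative entropy of $\hat\nu$ with respect to $\hat\pi$, for the variables $X$ on $B(0,n+R_0)$ and $Y$ on $B(0,n)$, equals $\mathcal H_{n+R_0}(\nu)$.

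Let $T=B(0,n-j)\cap(j+1)\mathbb Z^d$. Apply the chain rule, taking the variables $X_t$, $t\in T$, last. The other variables include $Y$ on $B(0,n)$, and $\pi P=\pi$, so they contribute at least $\mathcal H_n(\nu P)$. Given these variables, the $X_t$ are independent under $\hat\pi$, with laws $\hat\pi_t$. Relative entropy with respect to a product measure is superadditive, and it is convex. Hence the $X_t$ contribute at least $|T|D_j(\nu)$, and

$$\mathcal H_{n+R_0}(\nu)\ge\mathcal H_n(\nu P)+|T|\,D_j(\nu).$$

Iterate this $k$ times, divide by $|B(0,n)|$, and let $n\to\infty$. We get

$$\sum_{i<k}D_j(\nu P^i)\le C(j+1)^d\qquad\text{for all }k.$$

Thus $D_j(\nu P^i)\to0$. Every limit point of $(\nu P^i)$ is translation invariant and satisfies (14) for all $j\ge j_0$. Its one-site conditional distributions are therefore the $\pi_s$. Since these are positive, they determine the conditional distributions on all finite sets ([Georgii 1988], Theorem 1.33), and the limit point is a Gibbs field for $\Phi$. □

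Corollary 1 follows from Theorems 1 and 2 and the compactness of the set of probabilities on $\Omega$.
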